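# Minimax Regret for Irreversible Subset Expansion: Deferred Activation and the Logarithmic Cost of Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner activates $n$ of $N$ candidates, one per period and permanently. It observes multinomial logit choices by customers who arrive at rate $\lambda$, with utilities linear in $d$ features. Hong, Jia, and Wang proved that Thompson sampling has Bayesian regret $\widetilde O(d\sqrt{n/\min\{\lambda,1\}})$ in this model. We show that the minimax regret over candidate pools is $\Theta(\min\{n,\ d+d\sqrt{n/\lambda}\})$ for all $n$, $d$, and $\lambda$. The upper bound holds for each fixed parameter and is attained by an accept–reject policy that needs neither a prior nor the arrival rate. The same policy attains the sharper rate $d+\sqrt{dn\min\{d,\log(eN/n)\}/\lambda}$ when $n$ is large, and this is optimal for every $N\ge2n$. We also determine the worst-case Bayesian regret of Thompson sampling: it is $\Theta(d\sqrt{n/\lambda}\,\log(e+\lambda n/d^2))$ for $d\ge3$ and $d^2/n\le\lambda\le n$. Every policy that does not know the target size pays this logarithm.

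**Key words:** expansion bandits, minimax regret, multinomial logit choice, volumetric spanners, Thompson sampling

## 1. Introduction

A firm that builds a network of stores learns about demand from stores it can no longer withdraw. Each new store also shares its customers with those already open, so later experiments produce data more slowly. Hong, Jia, and Wang (2026) model this situation as an *expansion bandit* and call the second effect *information dilution*. They measure regret by the total attraction of the final set.

Their main result, Theorem 4 of that paper, bounds the Bayesian regret of exact Thompson sampling (TS) by $\widetilde O(d\sqrt{n/\min\{\underline\lambda,1\}})$, where $\underline\lambda$ is a lower bound on the arrival rate. Their lower bound is $\Omega(\min\{n,d\sqrt{n/\underline\lambda}\})$. Their explicit frequentist policy has regret of order $n^{2/3}$ and requires random isotropic features.

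Several gaps remain. The upper bound stops improving at one customer per period, so it exceeds the lower bound by a polynomial factor in busy markets. For fixed $d$ and $\lambda$, the two bounds differ by a factor $\log n$. Neither shows how the size of the candidate pool affects regret. We close the first two gaps, and we close the third for large $n$.

### 1.1. Our Contributions

**The minimax rate up to constants.** Our main result, Theorem 3, gives a policy with regret $O(d+d\sqrt{n/\lambda})$ for every pool and every parameter. With the trivial bound $O(n)$ and Theorem 1, this determines the minimax rate. More customers keep reducing regret until $\lambda$ reaches order $n$. The policy experiments only with candidates whose membership in the best set is in doubt. It activates clearly good candidates last, so that they do not dilute the experiments.

**The effect of the candidate pool.** Let $\ell=\min\{d,\log(eN/n)\}$. The leading term of the same policy's regret is $\sqrt{dn\ell/\lambda}$, and we prove a matching lower bound. When a fixed fraction of the pool is selected, this improves on $d\sqrt{n/\lambda}$ by a factor of order $\sqrt d$.

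**The exact rate of Thompson sampling.** Theorem 4 strengthens the guarantee for TS itself. It replaces $\min\{\underline\lambda,1\}$ by $\min\{\underline\lambda,n\}$ and needs no upper bound on the arrival rate. One logarithm remains. Theorem 2 shows that it is necessary for TS, and for any policy that must perform well at both sizes $\lfloor n/2\rfloor$ and $n$. Hence no analysis of TS can give the bound of Theorem 3.

### 1.2. Paper Structure

Section 2 discusses earlier work and Section 3 defines the model. Section 4 states the lower bounds. Section 5 gives the algorithms and derives their guarantees from three lemmas. Section 6 lists open questions. The appendices contain all remaining proofs.

## 2. Related Work

Our results draw on three lines of work.

**Irreversible selection.** Korkut and Li (2021) and Gaucher (2020) study bandits with limited use of each arm, and Jacquillat and Li (2026) study learning with irreversible decisions. The closest work is Hong et al. (2026). Besides their model, we use three of their ideas: conditioning on choices within a fixed reference set, an elliptical potential for the centered design, and uninformative baseline arms that dilute later feedback.

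**Optimal rates in linear bandits.** For a fixed set of reusable actions, Wang (2026) obtains $O(d\sqrt T)$ regret from phased elimination by relaxing the confidence level in later phases; see also Auer and Ortner (2010). Our confidence schedule follows this principle. Gopalan (2027) obtains the same rate without knowing the horizon, which Theorem 2 shows to be impossible for expansion bandits. These algorithms resample actions and observe each reward directly, so they do not apply here. Zhu et al. (2026) separate the noise term from an additive burn-in term for TS in linear-Gaussian bandits. Li et al. (2019) use nested intervals to force an extra $\sqrt{\log T}$ factor under changing action sets. Our multiscale construction is in that spirit, but it uses one fixed pool and obtains a full logarithm from dilution.

**Selection and estimation tools.** Accepting and rejecting arms is standard in multiple-arm identification (Bubeck et al. 2013). Volumetric spanners are due to Hazan and Karnin (2016), and we use the construction of Bhaskara et al. (2023). Our scores are split-sample one-step estimators, a classical device that Bae and Lee (2026) use in logistic bandits. Jun et al. (2021) give related fixed-direction confidence bounds. Our analysis of TS uses probability matching (Russo and Van Roy 2014), the Gaussian-mixture argument of Kakade and Ng (2004), and the passage from prediction to estimation in Yang and Barron (1999).

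## 3. Model

### 3.1. Subset Expansion with Poisson–MNL Feedback

The pool $\mathcal N=\{1,\dots,N\}$ has known features $x_i\in\mathbb R^d$ with $\|x_i\|_2\le1$. The unknown parameters are $\lambda>0$ and $\theta\in\Theta:=\{\vartheta:\|\vartheta\|_2\le1\}$. Arm $i$ has utility $v_i=x_i^\top\theta$, and we write $v(S)=\sum_{i\in S}v_i$.

Starting from $S_0=\varnothing$, in each period $t\le n\le N$ the learner activates an arm $a_t\notin S_{t-1}$ and sets $S_t=S_{t-1}\cup\{a_t\}$. It then observes conditionally independent counts
$$
y_{it}\sim\mathrm{Poisson}\big(\lambda p_i(S_t;\theta)\big),\qquad p_i(S_t;\theta)=\frac{e^{v_i}}{1+\sum_{j\in S_t}e^{v_j}},\qquad i\in S_t .
$$
Choices of the outside option are not observed. The history of actions and counts through period $t$ is $\mathbf H_t$.

Given that a choice lies in $A\subseteq S_t$, its law is $q(A;\theta)$, where
$$
q_i(A;\vartheta)=\frac{e^{x_i^\top\vartheta}}{\sum_{j\in A}e^{x_j^\top\vartheta}}\in\Big[\frac{e^{-2}}{|A|},\frac{e^2}{|A|}\Big]\qquad(\vartheta\in\Theta). \tag{1}
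$$

### 3.2. Regret and Notation

Regret under the intrinsic-quality objective at size $t$ is
$$
\mathrm{Regret}_t(\pi;\lambda,\theta)=\max_{|S|=t}\sum_{i\in S}e^{v_i}-\mathbb E\sum_{i\in S_t}e^{v_i}.
$$
Its average over a prior is $\mathrm{BayesRegret}_t(\pi)$. The minimax regret is
$$
\mathfrak M(n,d,\lambda,N)=\sup_{x_1,\dots,x_N}\ \inf_\pi\ \sup_{\theta\in\Theta}\mathrm{Regret}_n(\pi;\lambda,\theta).
$$
The lower bounds therefore apply even to policies that know $\lambda$.

It is convenient to work with the utility shortfall $R_t=\max_{|S|=t}v(S)-v(S_t)$. Let $S^\star$ be a best set of size $t$, and pair the arms of $S^\star\setminus S_t$ with those of $S_t\setminus S^\star$. The first arm of each pair is at least as good as the second, so the mean-value theorem gives
$$
e^{-1}\,\mathbb ER_t\le \mathrm{Regret}_t\le e\,\mathbb ER_t. \tag{2}
$$

Let $\bar x_S$ be the mean feature of $S$, and let $B_S=|S|^{-1}\sum_{i\in S}(x_i-\bar x_S)(x_i-\bar x_S)^\top$. We write $\|u\|_B^2=u^\top Bu$ and $\ell=\min\{d,\log(eN/n)\}\ge1$. The letters $c,C$ denote positive universal constants that may change between lines, and $\asymp$ means equality up to such constants.

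## 4. Regret Lower Bounds

**Theorem 1 (Minimax lower bound).** *Let $N\ge2n$ and $\lambda>0$.*

*(a) $\mathfrak M(n,d,\lambda,N)\ge c\min\{n,d,\sqrt N\}$.*

*(b) If $n\ge d$, there are a pool of $N$ arms and a prior on $\theta$ under which every policy satisfies*
$$
\mathrm{BayesRegret}_n(\pi)\ge c\sqrt{\ell/d}\ \min\{n,\ d\sqrt{n/\lambda}\}.
$$

Part (a) is a cost that no volume of customers removes. Part (b) extends the hypercube bound of Hong et al., which uses $N=n2^d$, to all $N\ge2n$. The proof is in Appendix A.1.

A policy that is also evaluated halfway through faces a harder problem.

**Theorem 2 (Lower bound for two subset sizes).** *Let $d\ge3$ and $d^2/n\le\lambda\le n$. There are a finite pool and a prior on $\theta$ under which every policy satisfies*
$$
\mathrm{BayesRegret}_{\lfloor n/2\rfloor}(\pi)+\mathrm{BayesRegret}_n(\pi)\ \ge\ c\,d\sqrt{\frac n\lambda}\,\log\Big(e+\frac{\lambda n}{d^2}\Big).
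$$
*For exact Thompson sampling, $\mathrm{BayesRegret}_n$ alone satisfies this bound.*

The proof is in Appendix A.2. The pool contains $\lfloor n/2\rfloor$ arms that are known to be best. Once they are active, the next $m$ arms collect only about $\lambda m^2/n$ observations in $m$ periods. Resolving a utility gap $\epsilon$ then takes about $\epsilon^{-1}\sqrt{n/\lambda}$ selections and costs about $\sqrt{n/\lambda}$, whatever the value of $\epsilon$. The construction imposes this cost at logarithmically many scales in each of $d-2$ coordinates.

## 5. Algorithms and Regret Upper Bounds

### 5.1. Accept–Reject with Deferral (ARD)

#### 5.1.1. The Policy

Put $z_i=(1,x_i)\in\mathbb R^{d+1}$. We use the following result of Bhaskara et al. (2023, Theorem 3.6). Every $U\subseteq\mathcal N$ with at least $3(d+1)$ arms has a subset $G$ of size $3(d+1)$ such that, for each $j\in U$,
$$
z_j=\sum_{i\in G}\alpha_iz_i\quad\text{for some }\alpha\text{ with }\|\alpha\|_2\le1 .
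$$
Local search finds such a *spanner* in $O((d+1)\log(d+1))$ swaps. If the vectors have lower rank, apply the result in their span and pad $G$ arbitrarily.

ARD keeps an undecided set $U$, a reserve $P$ of accepted but inactive arms, and the number $r$ of places still to be filled from $U$.

> **Algorithm 1 (ARD).** Initialize $U=\mathcal N$, $P=\varnothing$, $r=n$. In phase $k=1,2,\dots$, put $g=2^{k-1}$ and $m=m_k=3(d+1)g$.
>
> 1. **Finish.** If $r\le2m$, activate any $r$ arms of $U$, then all arms of $P$, and stop.
> 2. **Design.** Repeat $g$ times: find a spanner of $U$, remove it from $U$, and activate its arms. Let $A$ be the union of these spanners.
> 3. **Observe.** Remove the $m$ lowest-indexed arms from $U$ and activate them in order. During these $m$ periods, record the choices that fall in $A$. Set $r\leftarrow r-2m$.
> 4. **Screen.** Compute the scores $\hat v_j$, $j\in U$, and the width $w$ from (4) and (5). If $w\le1$, let $\tau$ be the $r$th largest score. Move the arms with $\hat v_j>\tau+2w$ to $P$ and reduce $r$ by their number. Delete the arms with $\hat v_j<\tau-2w$ from $U$.

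Fewer than $r$ scores exceed $\tau$, and at least $r$ are at least $\tau$. Hence $1\le r\le|U|$ at the start of each phase, and exactly $n$ arms are activated.

#### 5.1.2. Scores and Screening

The active sets in Step 3 are determined at the start of the phase and have fewer than $4m$ arms. Given the history at that point, the recorded counts are independent Poisson variables with means proportional to $e^{v_i}$. Their total $M'$ is Poisson with
$$
\mathbb EM'\ \ge\ \lambda m\cdot\frac{me^{-1}}{4em}=\frac{\lambda m}{4e^2}. \tag{3}
$$
Put the recorded choices in uniformly random order. Given $M'$, they are then i.i.d. with law $q(A;\theta)$.

Let $M=\lfloor M'/2\rfloor$. If $M=0$, set $w=\infty$ and skip screening. Otherwise let $\tilde\theta$ maximize the likelihood of the first $M$ choices over $\Theta$, which is a convex program. Put $\tilde q=q(A;\tilde\theta)$, and let $\hat q$ be the empirical law of the next $M$ choices.

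Each arm $j$ still in $U$ belonged to $U$ when each of the $g$ spanners was chosen. Averaging its $g$ minimum-norm representations gives $z_j=\sum_{i\in A}\alpha_{ji}z_i$. Define
$$
\hat v_j=\sum_{i\in A}\alpha_{ji}\Big(\log\tilde q_i+\frac{\hat q_i}{\tilde q_i}-1\Big), \tag{4}
$$
$$
w=C_0\Big\{f(L)+\frac{d^2}M\Big\},\qquad f(s)=\sqrt{\frac{ds}M}+\frac{ds}M,\qquad L=\ell+\log\frac nm, \tag{5}
$$
where $C_0$ is the constant in the next lemma.

**Lemma 1 (Score error).** *Condition on the history at the start of a phase and on $M'\ge2$. Let $E_j=|\hat v_j-v_j+\log\sum_{i\in A}e^{v_i}|$. There is a universal $C_0\ge1$ such that, for all $s\ge0$ and $j\in U$,*
$$
\mathbb P\Big(E_j>C_0\big\{f(s)+\tfrac{d^2}M\big\}\Big)\le3e^{-s},\qquad
\mathbb P\Big(\max_{j\in U}E_j>C_0\big\{f(d+s)+\tfrac{d^2}M\big\}\Big)\le3e^{-s}.
$$

The next lemma is deterministic and allows any number of confidence intervals to fail. This is what gives $\log(N/n)$ in place of $\log N$. Write $\mathrm{top}_r(U)=\max\{v(S):S\subseteq U,\ |S|=r\}$.

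**Lemma 2 (Loss from screening).** *Suppose that screening $(U,r)$ accepts $P'$ and leaves $(U',r')$. Fix $b\in\mathbb R$ and put $\varepsilon_j=(|\hat v_j-v_j+b|-w)_+$. Every $T\subseteq U'$ with $|T|\le r'$ satisfies*
$$
\mathrm{top}_r(U)-\big[v(P')+v(T)+\mathrm{top}_{r'-|T|}(U'\setminus T)\big]\le6w|T|+\max_{I\subseteq U,\,|I|\le2r}\sum_{j\in I}\varepsilon_j .
$$

Both lemmas are proved in Appendix B.

#### 5.1.3. Frequentist Regret Bound

**Theorem 3 (Regret of ARD).** *For every pool, every $n\le N$, every $\lambda>0$, and every $\theta\in\Theta$,*
$$
\mathrm{Regret}_n(\pi^{\rm ARD};\lambda,\theta)\le C\left\{d+\sqrt{\frac{dn\ell}\lambda}+\frac{d^2}\lambda\log\Big(1+\frac{\lambda n}{d^2}\Big)\right\}\le 2C\Big\{d+d\sqrt{\frac n\lambda}\Big\}. \tag{6}
$$

**Corollary 1 (Minimax rates).**

*(a) For all $n,d,\lambda$ and $N\ge n2^d$,*
$$\mathfrak M(n,d,\lambda,N)\asymp\min\{n,\ d+d\sqrt{n/\lambda}\}.$$

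*(b) If $n\ge d$, $N\ge\max\{2n,d^2\}$, and $\lambda n\ge d^3\log^2(ed)$, then*
$$\mathfrak M(n,d,\lambda,N)\asymp d+\sqrt{dn\ell/\lambda}.$$

*Proof of Theorem 3.* Let $T_k$ be the batch activated from $U$ in phase $k$, so that $|T_k|\le2m_k$. Let $\Phi_k$ be the value of
$$
v(T_1\cup\dots\cup T_k)+v(P)+\mathrm{top}_r(U)
$$
after $T_k$ has been deducted from $U$ and $r$, and before the screening of phase $k$. Put $\Phi_0=\mathrm{top}_n(\mathcal N)$. In the last phase $\Phi_k=v(S_n)$, so the decrements of $\Phi$ sum to $R_n$.

Forcing one arm into a best completion costs at most $2$. Hence $\Phi_0-\Phi_1\le12(d+1)$.

*Step 1 (loss in one phase).* Consider a phase $k$ that reaches Step 4, so that $2m<n$. Condition as in Lemma 1, allowing any value of $M'$. If $w>1$, nothing is screened and $\Phi_k-\Phi_{k+1}\le2|T_{k+1}|\le8m$. If $w\le1$, Lemma 2 with $\varepsilon_j=(E_j-w)_+$ gives
$$
\Phi_k-\Phi_{k+1}\le24mw+\min\Big\{2n\max_j\varepsilon_j,\ \sum_j\varepsilon_j\Big\}.
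$$

The function $f$ is increasing, concave, and subadditive. If $X\ge0$ satisfies $\mathbb P(X>C_0f(s))\le\delta e^{-s}$ for all $s\ge0$, then
$$
\mathbb EX\le\delta C_0\int_0^\infty e^{-s}f'(s)\,ds\le\delta C_0f(1)\le\delta w .
$$
If $\ell=d$, apply the second bound of Lemma 1 at $s+\log(n/m)$. It shows that $X=\max_j\varepsilon_j$ has this property with $\delta=3m/n$. If $\ell=\log(eN/n)$, apply the first bound at $s+L$. It shows that each $\varepsilon_j$ has the property with $\delta=3m/N$. In both cases the minimum above has mean at most $6mw$. The conditional mean of $\Phi_k-\Phi_{k+1}$ is therefore at most $30m\min\{1,w\}$.

*Step 2 (averaging over the sample size).* When $M\ge1$, we have $M\ge(M'+1)/4$. Thus
$$
\min\{1,w\}\le C\sqrt{\frac{dL}{M'+1}}+C\min\Big\{1,\frac{d^2}{M'+1}\Big\},
$$
and this also holds when $M=0$. A Poisson variable satisfies $\mathbb E[1/(M'+1)]\le1/\mathbb EM'$. By (3) and Jensen's inequality, phase $k$ contributes at most
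$$
C\sqrt{\frac{d\,m_k\{\ell+\log(n/m_k)\}}\lambda}+C\,\frac{d^2}\lambda\min\{\zeta_k,1\},\qquad\zeta_k=\frac{\lambda m_k}{d^2}. \tag{7}
$$

*Step 3 (summing over phases).* Each interval $(n2^{-i-1},n2^{-i}]$ contains at most one $m_k$. The first terms in (7) therefore sum to at most
$$
C\sqrt{dn/\lambda}\,\sum_{i\ge0}2^{-i/2}\sqrt{\ell+i+1}\le C\sqrt{dn\ell/\lambda}.
$$
For the second terms, use $\min\{\zeta,1\}\le3\{\log(1+2\zeta)-\log(1+\zeta)\}$. Since $\zeta_{k+1}=2\zeta_k$ and $2m_k<n$, the sum telescopes to at most $C(d^2/\lambda)\log(1+\lambda n/d^2)$.

Now (2) gives the first inequality in (6). The second follows from $\ell\le d$ and $\log(1+\zeta)\le\sqrt\zeta$. □

*Proof of Corollary 1.* For (a), the upper bound follows from (6) and the trivial bound $en$. Here $\sqrt N\ge d/2$ and $\ell\ge d\log2$. The lower bound follows from Theorem 1(a) if $n<d$, and from both parts of Theorem 1 otherwise.

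For (b), Theorem 1 again gives the lower bound. Put $\zeta=\lambda n/d^2\ge d\log^2(ed)$. Then $\log(1+\zeta)\le\log d+\log(1+\zeta/d)\le2\sqrt{\zeta/d}$. The third term in (6) is thus at most $2\sqrt{dn/\lambda}$. □

### 5.2. Thompson Sampling (TS)

In each period, exact TS draws $(\lambda,\theta)$ from the joint posterior. It activates the best remaining arm under that draw, with a fixed rule for ties.

The analysis of Hong et al. compares the information in a period with the uncertainty *before* its customers arrive. That comparison saturates when $\lambda>1$. We instead bound the error that remains *after* they arrive.

Append to the history a uniformly random ordering of each period's observed choices. This changes neither the posterior nor the policy.

**Lemma 3 (End-of-period estimation).** *For any policy there are estimators $\hat\theta_t\in\Theta$, computed from the history through period $t$, such that for every $(\lambda,\theta)$,*
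$$
\sum_{t=1}^n\mathbb E\|\hat\theta_t-\theta\|^2_{B_{S_t}}\le C\,\frac d\lambda\log\Big(e+\frac{\lambda n}{d^2}\Big).
$$

The proof is in Appendix C. The estimators are used only in the analysis.

**Theorem 4 (Bayesian regret of TS).** *For any prior on $[\underline\lambda,\infty)\times\Theta$ with $\underline\lambda>0$, let $\lambda_0=\min\{\underline\lambda,n\}$. Then*
$$
\mathrm{BayesRegret}_n(\pi^{\rm TS})\le C\,d\sqrt{\frac n{\lambda_0}}\,\log\Big(e+\frac{\lambda_0n}{d^2}\Big).
$$

Together with Theorem 2, this gives the exact rate.

**Corollary 2 (Exact rate of TS).** *For $d\ge3$ and $d^2/n\le\lambda\le n$, the supremum of $\mathrm{BayesRegret}_n(\pi^{\rm TS})$ over finite pools and priors on $\theta$ is $\asymp d\sqrt{n/\lambda}\,\log(e+\lambda n/d^2)$.*

*Proof of Theorem 4.* Put $\Lambda=\log(e+\lambda_0n/d^2)$ and $\gamma=d/\lambda_0$. Let $a_t^\star$ be the best arm outside $S_{t-1}$ under $\theta$, with the same rule for ties. Its utility is at least the $t$th largest in the pool, so $R_n\le\sum_t(v_{a_t^\star}-v_{a_t})$.

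For $t\ge2$ define
$$
W_t=\gamma I_d+(t-1)B_{S_{t-1}},\qquad X_t=\|\theta-\hat\theta_{t-1}\|_{W_t},
$$
$$
\omega_t(a)=\min\big\{1,\|x_a-\bar x_{S_{t-1}}\|^2_{W_t^{-1}}\big\},\qquad \xi_t(a)=(x_a-\bar x_{S_{t-1}})^\top(\theta-\hat\theta_{t-1}).
$$
Then $|\xi_t(a)|\le4\omega_t(a)+\sqrt{\omega_t(a)}X_t$. This follows from $|\xi_t(a)|\le4$ when $\omega_t(a)=1$, and from Cauchy–Schwarz otherwise.

Given the history, $a_t$ and $a_t^\star$ have the same law. Writing $\omega_t=\omega_t(a_t)$, we obtain
$$
\mathbb E[v_{a_t^\star}-v_{a_t}]=\mathbb E[\xi_t(a_t^\star)-\xi_t(a_t)]\le8\,\mathbb E\omega_t+2\sqrt{\mathbb E\omega_t\,\mathbb EX_t^2}. \tag{8}
$$

The update formula for a sample covariance gives
$$
W_{t+1}=W_t+\tfrac{t-1}t(x_{a_t}-\bar x_{S_{t-1}})(x_{a_t}-\bar x_{S_{t-1}})^\top .
$$
We have $W_2=\gamma I_d$ and $\operatorname{tr}W_{n+1}\le d\gamma+n$. Since $\omega\le3\log(1+\omega/2)$ on $[0,1]$, the matrix determinant lemma yields
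$$
\sum_{t=2}^n\omega_t\le3\log\frac{\det W_{n+1}}{\det W_2}\le3d\log\Big(1+\frac n{d\gamma}\Big)\le3d\Lambda .
$$
The bound in Lemma 3 decreases in $\lambda$, so
$$
\sum_{t=2}^n\mathbb EX_t^2\le4\gamma n+Cnd\Lambda/\lambda_0\le Cnd\Lambda/\lambda_0.
$$
Summing (8) and applying Cauchy–Schwarz gives $\mathbb ER_n\le2+24d\Lambda+Cd\Lambda\sqrt{n/\lambda_0}$. The theorem follows from $\lambda_0\le n$ and (2). □

## 6. Conclusion

When the target size is known, the minimax regret of irreversible subset expansion is of order $\min\{n,d+d\sqrt{n/\lambda}\}$. A policy attains it by postponing the arms it is sure to want. Thompson sampling activates those arms first, and in the range of Corollary 2 it loses exactly one logarithmic factor in the worst case.

Some questions remain. Corollary 1 does not settle the dependence on $N$ for pools with $N<2n$, or for moderate pools with $\lambda n<d^3\log^2(ed)$. We have not optimized the constants in ARD, and a practical version would need narrower confidence widths. Finally, deferral is free only under a terminal objective, and it would be useful to find the best tradeoff when revenue during construction also counts.

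## Appendix A: Supporting Material for Section 4

By (2), it suffices to bound utility shortfalls. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. For a fixed policy and arrival rate, let $\mathbb P_\theta^T$ be the law of $\mathbf H_T$.

**Lemma 4 (Divergence under dilution).** *For $\theta,\theta'\in\Theta$,*
$$
D_{\rm KL}(\mathbb P^T_\theta\|\mathbb P^T_{\theta'})\le\frac{e^2\lambda}2\sum_{t=1}^T\frac1t\,\mathbb E_\theta\sum_{i\in S_t}\big(x_i^\top(\theta-\theta')\big)^2 .
$$

*Proof.* By the chain rule, it is enough to treat one period with $S_t$ given. Revealing the outside count can only increase the divergence, which then equals $\lambda$ times the divergence between the full choice laws. Set $x_0=0$ for the outside option. By Taylor's theorem for the log-partition function, the latter divergence is half the variance of $x_i^\top(\theta-\theta')$ under the choice law at some $\vartheta$ between $\theta$ and $\theta'$. Bound the variance by the second moment and use $p_i(S_t;\vartheta)\le e^2/t$. □

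### A.1. Proof of Theorem 1

*Part (a).* Let $k=\min\{d-1,n,\lfloor\sqrt{N/2}\rfloor\}$.

If $k\le1$, a constant lower bound suffices. Take $n$ copies each of $\pm\mathbf e_1$, pad with zero vectors, and let $\theta=\pm\mathbf e_1$ with equal probability. The first arm has mean utility zero, so $\mathbb ER_n\ge1$.

If $k\ge2$, take $n-k$ copies of $\mathbf e_d$ and $k$ copies each of $\mathbf e_1,\dots,\mathbf e_k$, and pad with zero vectors. Let $\theta=(\mathbf e_d+\mathbf e_J)/2$ with $J$ uniform on $\{1,\dots,k\}$. Exactly $n$ arms have utility $1/2$, and the rest have utility zero.

Any policy activates at least $k$ arms that are not copies of $\mathbf e_d$. Consider the event that none of the first $\lfloor k/2\rfloor$ of them is a copy of $\mathbf e_J$. Until such a copy is activated, feedback has the same law as under the parameter $\mathbf e_d/2$. The event therefore has the same probability under that parameter. There the actions are independent of $J$, so the probability is at least $1/2$. Hence $\mathbb ER_n\ge\lfloor k/2\rfloor/4$.

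*Part (b).* Draw the features independently and uniformly from $\{\pm d^{-1/2}\}^d$, and call the pool $X$. Let $\theta=\delta\sigma$, where $\sigma$ is independent and uniform on $\{\pm1\}^d$, and
$$
\delta=\kappa\min\{d^{-1/2},\sqrt{d/(\lambda n)}\}
$$
for a small constant $\kappa\le1$. The policy may depend on $X$, so it suffices to prove the bound on average over $X$.

*Step 1 (the oracle).* Form $n$ disjoint groups of $K=\lfloor N/n\rfloor\ge2$ arms and take the best arm of each. The oracle's mean utility is thus at least $n\delta\,\mathbb EZ^\star$. Here $Z^\star$ is the maximum of $K$ independent copies of $Z$, a sum of $d$ random signs divided by $\sqrt d$.

Let $k=\min\{d,\lceil\log_{11}K\rceil\}\ge c\ell$. Partition the signs into $k$ blocks, each of size at least $d/(2k)$. By the Paley–Zygmund inequality and symmetry, a sum of $b$ signs is at least $\sqrt b/2$ with probability at least $3/32>1/11$. Hence $\mathbb P(Z\ge\sqrt{k/8})\ge11^{-k}\ge1/(11K)$, and
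$$
\mathbb P(Z^\star\ge\sqrt{k/8})\ge1-e^{-1/11}.
$$
For $s>0$, symmetry gives $\mathbb P(Z^\star<-s)=\mathbb P(Z>s)^K\le\frac12\mathbb P(Z^\star>s)$. Therefore $\mathbb EZ^\star\ge\frac12\mathbb E(Z^\star)_+\ge c\sqrt\ell$.

*Step 2 (the size of a feature sum).* For a fixed set $S$ of size $n$, sub-Gaussianity of the independent coordinates gives $\mathbb E\exp\{\frac d{4n}\|\sum_{i\in S}x_i\|_2^2\}\le2^{d/2}$. There are at most $(eN/n)^n$ such sets. Jensen's inequality, the trivial bound $n^2$, and $n\ge d$ yield
$$
\mathbb E\max_{|S|=n}\Big\|\sum_{i\in S}x_i\Big\|_2^2\le\min\Big\{n^2,\ 2n+\frac{4n^2}d\log\frac{eN}n\Big\}\le\frac{6n^2\ell}d .
$$

*Step 3 (the learner).* Fix $X$ and the coordinates $\sigma_{-j}$ other than $j$. Let $P_\pm$ be the mass functions of $\mathbf H_n$ for $\sigma_j=\pm1$. The conditional second moment of $\mathbb E[\sigma_j\mid X,\mathbf H_n,\sigma_{-j}]$ is
$$
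\sum\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\sum(\sqrt{P_+}-\sqrt{P_-})^2\le D_{\rm KL}(P_+\|P_-)\le\frac{2e^2\lambda n\delta^2}d\le2e^2\kappa^2,
$$
by Lemma 4. Jensen's inequality then gives $\mathbb E\|\mathbb E[\sigma\mid X,\mathbf H_n]\|_2^2\le2e^2\kappa^2d$. By Step 2 and Cauchy–Schwarz,
$$
\mathbb Ev(S_n)=\delta\,\mathbb E\Big\langle\sum_{i\in S_n}x_i,\ \mathbb E[\sigma\mid X,\mathbf H_n]\Big\rangle\le C\kappa\,n\delta\sqrt\ell .
$$
For small $\kappa$, this is at most half the bound of Step 1. Thus $\mathbb ER_n\ge c\,n\delta\sqrt\ell$, as claimed. □

### A.2. Proof of Theorem 2

Put $\zeta=\lambda n/d^2\ge1$, $h=\lfloor n/2\rfloor$, and $d'=d-2$. Since $\lambda\le n$, we have $n\ge d\sqrt\zeta$ and $h\ge n/3\ge\sqrt\zeta$. If $\zeta<27^8$, both claims follow from Theorem 1(b) with $N=n2^d$.

Assume $\zeta\ge27^8$. For a constant $\kappa\le1/6$ to be chosen, set
$$
K=\lfloor\tfrac18\log_{27}\zeta\rfloor,\quad m_0=\lfloor h27^{-K}\rfloor,\quad m_k=27^km_0,\quad\beta=\kappa\sqrt{n/\lambda},\quad\eta=\beta/m_0 .
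$$
Then $m_K\le h$ and $m_0\ge n\zeta^{-1/8}/6$. It follows that
$$
d'\beta\le\kappa n\zeta^{-1/2},\qquad\eta d'\le1,\qquad\lambda\eta^2\le36\kappa^2\zeta^{1/4}/n. \tag{9}
$$

*Step 1 (a loss with $K$ scales).* For $u\in\{0,1\}^K$, let $s(u)=\sum_ku_k3^{-k}$ and $b(u)=\sum_ku_k9^{-k}$. Both increase in lexicographic order. Let $\phi$ be the increasing piecewise linear function that interpolates the points $(b(u),s(u))$, and define
$$
\Gamma(u,\sigma)=\int_{b(u)}^{b(\sigma)}\{\phi(x)-s(u)\}\,dx\in[0,1/16].
$$
Splitting the integral at zero gives
$$
\Gamma(u,\sigma)=\Gamma(u,0)+\Gamma(0,\sigma)-s(u)b(\sigma). \tag{10}
$$
Let $j$ be the first index at which $u$ and $\sigma$ differ, with $j=\infty$ if they agree. Let $\sigma'$ be $\sigma$ with bit $k$ flipped. We claim that
$$
\Gamma(u,\sigma)\ge\tfrac15\,27^{-j},\qquad|\Gamma(u,\sigma)-\Gamma(u,\sigma')|\le\tfrac32\,9^{-k}3^{-\min\{j,k\}}. \tag{11}
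$$

For the first bound, extend the common prefix of length $j-1$ by $01\cdots1$ and by $10\cdots0$. These two consecutive strings lie between $u$ and $\sigma$. Their $b$-values differ by at least $\frac789^{-j}$, and their $s$-values by at least $\frac123^{-j}$. The integral is therefore at least the area $\frac7{32}27^{-j}$ of a triangle.

For the second bound, the difference is an integral of $\phi-s(u)$ over an interval of length $9^{-k}$. On it, $\phi$ lies between $s(\sigma)$ and $s(\sigma')$. Both values are within $\frac323^{-\min\{j,k\}}$ of $s(u)$.

*Step 2 (the instance).* The pool has $h$ *anchors* with feature $\mathbf e_{d-1}$. It also has $n$ *ordinary* arms of each type $\boldsymbol u=(u^1,\dots,u^{d'})\in(\{0,1\}^K)^{d'}$. The parameter is indexed by a uniformly random type $\boldsymbol\sigma$. Set
$$
x_{\boldsymbol u}=\Big(\frac{s(u^1)}{\sqrt{d'}},\dots,\frac{s(u^{d'})}{\sqrt{d'}},\ -2\eta\sum_i\Gamma(u^i,0),\ \frac12\Big),
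$$
$$
\theta_{\boldsymbol\sigma}=\Big(\eta\sqrt{d'}\,b(\sigma^1),\dots,\eta\sqrt{d'}\,b(\sigma^{d'}),\ \frac12,\ -2\eta\sum_i\Gamma(0,\sigma^i)\Big).
$$
Both vectors have norm at most one, since $s\le1/2$, $b\le1/8$, and $\eta d'\le1$. Anchors have utility $1/2$. By (10), type $\boldsymbol u$ has utility $-\eta\sum_i\Gamma(u^i,\sigma^i)\le0$, with equality at $\boldsymbol u=\boldsymbol\sigma$.

Write $\bar R=\mathbb E[R_h+R_n]$. Let $J$ be the number of ordinary arms in $S_h$, so that $J\le2R_h$. For $t>h$, let $\boldsymbol u_t$ be the type of $a_t$, with $\boldsymbol u_t=0$ if $a_t$ is an anchor. Then
$$
\eta\sum_{t>h}\sum_i\mathbb E\,\Gamma(u_t^i,\sigma^i)\le\bar R. \tag{12}
$$
Indeed, ordinary arms contribute at most $R_n$ to the sum. At most $J$ anchors are activated after period $h$, and they contribute at most $J\eta d'/16\le R_h$.

We will show that $\bar R\ge d'K\beta/21$. We may assume that $\bar R\le d'K\beta$.

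*Step 3 (information about the bits).* Let $D_{ik}$ be the average over $\boldsymbol\sigma$ of
$$
D_{\rm KL}\big(\mathbb P^{h+m_k}_{\theta_{\boldsymbol\sigma}}\,\big\|\,\mathbb P^{h+m_k}_{\theta_{\boldsymbol\sigma'}}\big),
$$
where $\boldsymbol\sigma'$ flips bit $k$ of $\sigma^i$. We bound $\sum_{i,k}D_{ik}$ by Lemma 4 and (11). Anchors contribute nothing.

Consider first the ordinary arms in $S_h$. Each has squared utility change at most $\eta^281^{-k}$, and at most $\min\{J,t\}$ of them are active in period $t$. We have $\sum_{t\le n}\min\{J,t\}/t\le2\sqrt{Jn}$, and (9) gives $\mathbb EJ\le2d'K\beta\le Kn\zeta^{-1/2}$. These arms therefore contribute at most
$$
C\lambda\eta^2d'\sqrt{n\,\mathbb EJ}\le C\kappa^2d'\sqrt K .
$$

Next consider an arm activated at $t\in(h,h+m_k]$. In the bound for $D_{ik}$ it appears in at most $m_k$ periods, each with weight at most $2/n$. Let $j_{ti}$ be the first index at which $u_t^i$ and $\sigma^i$ differ. Since $\lambda m_0\eta^2/n=\kappa^2\eta/\beta$, these arms contribute at most
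$$
\frac{C\kappa^2\eta}\beta\sum_{i,k}\ \sum_{t=h+1}^{h+m_k}\mathbb E\big[3^{-k}9^{-\min\{j_{ti},k\}}\big].
$$
The terms with $k\le j_{ti}$ sum to at most $d'\sum_km_k27^{-k}=d'Km_0$. For fixed $t$ and $i$, the terms with $k>j_{ti}$ sum to at most $\frac1227^{-j_{ti}}\le\frac52\Gamma(u_t^i,\sigma^i)$. By (12), the whole contribution is at most $C\kappa^2(d'K+\bar R/\beta)\le C\kappa^2d'K$.

Choose the universal constant $\kappa$ so small that the two contributions give $\sum_{i,k}D_{ik}\le d'K/2$.

*Step 4 (regret at each scale).* Fix $t\in(h+m_{k-1},h+m_k]$. Pair the types $\boldsymbol\sigma$ that differ only in bit $k$ of $\sigma^i$. Pinsker's and Jensen's inequalities give
$$
\mathbb P(u^i_{t,k}\ne\sigma^i_k)\ge\tfrac12\big(1-\sqrt{D_{ik}/2}\big).
$$
On this event $j_{ti}\le k$, so $\Gamma(u_t^i,\sigma^i)\ge27^{-k}/5$. The $K$ time windows are disjoint. By (12), Step 3, and concavity of the square root,
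$$
\bar R\ge\sum_{i,k}\frac{\eta(m_k-m_{k-1})27^{-k}}{10}\Big(1-\sqrt{\frac{D_{ik}}2}\Big)\ge\frac{26\beta}{270}\cdot\frac{d'K}2\ge\frac{d'K\beta}{21}.
$$
Since $d'\ge d/3$ and $K\ge c\log(e+\zeta)$, this proves the first claim.

Anchors are strictly best under every parameter in the prior's support. TS therefore activates them first and has $R_h=0$, which proves the second claim. □

## Appendix B: Supporting Material for ARD

### B.1. Proof of Lemma 1

We use two standard facts.

- **Bernstein's inequality.** The average of $M$ i.i.d. centered variables, bounded in absolute value by $b$ and with variance at most $V$, exceeds $x$ with probability at most $\exp\{-Mx^2/(2V+2bx/3)\}$.
- **Nets.** The unit ball of a norm in dimension $k$ has a $1/2$-net of size at most $5^k$. The maximum of a linear function on the ball is at most twice its maximum on the net.

Write $q=q(A;\theta)$, $B=B_A$, and $\psi(\vartheta)=\log\sum_{i\in A}e^{x_i^\top\vartheta}$. We have $u^\top\nabla^2\psi(\vartheta)u=\min_b\sum_iq_i(A;\vartheta)(x_i^\top u-b)^2$. By (1),
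$$
e^{-2}B\preceq\nabla^2\psi(\vartheta)\preceq e^2B\qquad(\vartheta\in\Theta). \tag{13}
$$

*Step 1 (the pilot estimate).* Let $u=\tilde\theta-\theta$. Let $\xi$ be the mean feature of the first $M$ choices minus $\nabla\psi(\theta)$. Optimality of $\tilde\theta$ and (13) imply $\xi^\top u\ge\|u\|_B^2/(2e^2)$.

For $\rho>0$, let $\mathcal K=\{u':\|u'\|_2\le2,\ \|u'\|_B\le\rho\}$, which is the unit ball of a norm. If $\|u\|_B>\rho$, then $u'=\rho u/\|u\|_B$ lies in $\mathcal K$ and satisfies $\xi^\top u'>\rho^2/(2e^2)$. Some point $u''$ of a fixed net of $\mathcal K$ then has $\xi^\top u''>\rho^2/(4e^2)$.

For each net point, the summands of $\xi^\top u''$ are bounded by $4$ and have variance at most $e^2\rho^2$. Bernstein's inequality gives $\mathbb P(\|u\|_B>\rho)\le5^de^{-cM\rho^2}$. Also, $D_{\rm KL}(\tilde q\|q)\le e^2\|u\|_B^2/2$ by (13). Hence
$$
\mathbb P\big(D_{\rm KL}(\tilde q\|q)>C(d+s)/M\big)\le e^{-s}. \tag{14}
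$$

*Step 2 (the coefficients).* Let $\mathcal V=\mathrm{span}\{z_j:j\in U\}$. For each spanner $G$ of the phase and each $z\in\mathcal V$, let $\alpha^G(z)$ be the minimum-norm coefficient vector that represents $z$ on $G$. This map is linear and injective. Thus $\|z\|_\ast=\max_G\|\alpha^G(z)\|_2$ is a norm on $\mathcal V$, and $\|z_j\|_\ast\le1$ for $j\in U$.

Let $\alpha(z)\in\mathbb R^A$ concatenate the vectors $\alpha^G(z)/g$, so that $\alpha_{ji}=\alpha_i(z_j)$. The spanners are disjoint, so
$$
\|\alpha(z)\|_2^2\le1/g\quad\text{and}\quad\|\alpha(z)\|_\infty\le1/g\qquad\text{whenever }\|z\|_\ast\le1. \tag{15}
$$
Since $\sum_i\alpha_{ji}z_i=z_j$, we have $\sum_i\alpha_{ji}\log q_i=v_j-\psi(\theta)$. Consequently,
$$
\hat v_j-v_j+\psi(\theta)=Z(z_j)+\sum_i\alpha_{ji}\Big(\frac{q_i}{\tilde q_i}-1-\log\frac{q_i}{\tilde q_i}\Big),\qquad Z(z)=\sum_i\alpha_i(z)\frac{\hat q_i-q_i}{\tilde q_i}.
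$$

*Step 3 (bias).* The terms in parentheses are nonnegative, and their $\tilde q$-weighted sum is $D_{\rm KL}(\tilde q\|q)$. By (1) and (15), $|\alpha_{ji}|\le3e^2(d+1)\tilde q_i$. By (14), with probability at least $1-e^{-s}$ the second sum has absolute value at most $Cd(d+s)/M$ for all $j$ at once.

*Step 4 (noise).* Condition also on $\tilde\theta$, and fix $z$ with $\|z\|_\ast\le1$. Then $Z(z)$ is the centered average of $M$ independent copies of $\alpha_I(z)/\tilde q_I$, where $I\sim q$. By (1) and (15), this variable is bounded by $e^2m/g\le Cd$ and has second moment at most $e^6m/g\le Cd$. Bernstein's inequality gives
$$
\mathbb P(|Z(z)|>Cf(s))\le2e^{-s}.
$$
The unit ball of $\|\cdot\|_\ast$ has a net of size at most $5^{d+1}\le e^{4d}$. A union bound gives $\mathbb P(\max_j|Z(z_j)|>2Cf(4d+s))\le2e^{-s}$.

Finally, $f(4d+s)\le4f(d+s)$ and $ds/M\le f(s)$. Combining Steps 3 and 4 proves both claims. □

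### B.2. Proof of Lemma 2

Let $v'_j$ be the point of $[\hat v_j-w,\hat v_j+w]$ nearest to $v_j-b$, so that $|v_j'-(v_j-b)|=\varepsilon_j$. Let $S^\star$ and $S'$ be best $r$-subsets of $U$ under $v$ and $v'$, respectively.

The $r$th largest value of $v'$ lies in $[\tau-w,\tau+w]$. Accepted arms have $v'_j>\tau+w$, and deleted arms have $v'_j<\tau-w$. Hence $P'\subseteq S'\subseteq P'\cup U'$ and $|S'\cap U'|=r'$.

Form $S''$ by exchanging members of $(S'\cap U')\setminus T$ for the members of $T\setminus S'$. This is possible because $|T|\le r'$. All values of $v'$ on $U'$ lie in $[\tau-3w,\tau+3w]$, so
$$
v'(S'')\ge v'(S')-6w|T|\ge v'(S^\star)-6w|T| .
$$
The shift $b$ cancels between sets of equal size. Therefore
$$
v(S^\star)-v(S'')\le6w|T|+\sum_{j\in S^\star\triangle S''}\varepsilon_j.
$$
Since $P'\cup T\subseteq S''\subseteq P'\cup U'$, the bracket in the lemma is at least $v(S'')$. □

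## Appendix C: Proof of Lemma 3

Fix $(\lambda,\theta)$. Let $\mathcal F_t$ contain the ordered history before period $t$ and the action $a_t$. Given $\mathcal F_t$, the observed choices in period $t$ can be represented as the first $M_t$ terms of an i.i.d. sequence $c_{t,1},c_{t,2},\dots$ with law $q^t=q(S_t;\theta)$. Here $M_t$ is an independent Poisson variable with mean $\mu_t\in[\lambda/(1+e),\lambda]$.

Take the working prior $\nu_0=\mathrm N(0,I_d/d)$ on $\mathbb R^d$. Update it with the conditional likelihoods (1) of all choices observed in earlier periods and of $c_{t,1},\dots,c_{t,k-1}$. Let $\hat q^{t,k}$ be the resulting predictive law of $c_{t,k}$, and put
$$
\delta_{t,k}=\mathbb E\big[D_{\rm KL}(q^t\|\hat q^{t,k})\mid\mathcal F_t\big].
$$

*Step 1 (cumulative prediction error).* Let $\zeta=\lambda n/d^2$ and $\nu=\mathrm N(\theta,\epsilon^2I_d)$, where $d\epsilon^2=1/(1+\zeta)$. For any set $S$ and any $c\in S$, Jensen's inequality gives
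$$
\int\log\frac{q_c(S;\theta)}{q_c(S;\vartheta)}\,d\nu(\vartheta)=\int\log\sum_{i\in S}q_i(S;\theta)e^{x_i^\top(\vartheta-\theta)}\,d\nu(\vartheta)\le\frac{\epsilon^2}2 .
$$
The product of the predictive probabilities equals the $\nu_0$-mixture of the likelihood. Changing measure to $\nu$ and applying Jensen's inequality again gives, on every path,
$$
\sum_t\sum_{k\le M_t}\log\frac{q^t(c_{t,k})}{\hat q^{t,k}(c_{t,k})}\le D_{\rm KL}(\nu\|\nu_0)+\frac{\epsilon^2}2\sum_tM_t .
$$
The Gaussian divergence formula gives $D_{\rm KL}(\nu\|\nu_0)\le\frac d2\{(1+\zeta)^{-1}+\log(1+\zeta)\}$. Taking expectations and using $\mathbb E\sum_tM_t\le\lambda n$,
$$
\mathbb E\sum_t\sum_{k\le M_t}\delta_{t,k}\le\frac d2\{1+\log(1+\zeta)\}. \tag{16}
$$

*Step 2 (from predictions to parameters).* Let $H^2(q,q')=\sum_i(\sqrt{q_i}-\sqrt{q_i'})^2$, which is at most $D_{\rm KL}(q\|q')$. For $\vartheta\in\Theta$, the mean-value theorem and (1) give
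$$
H^2\big(q^t,q(S_t;\vartheta)\big)\ge\frac1{4e^2t}\sum_{i\in S_t}\Big(\log\frac{q_i(S_t;\theta)}{q_i(S_t;\vartheta)}\Big)^2\ge\frac{\|\vartheta-\theta\|^2_{B_{S_t}}}{4e^2}.
$$
The last step bounds a mean square below by a variance.

Let $\theta_{t,k}$ minimize $H(q(S_t;\vartheta),\hat q^{t,k})$ over $\vartheta\in\Theta$. By the triangle inequality, $H(q^t,q(S_t;\theta_{t,k}))\le2H(q^t,\hat q^{t,k})$. Therefore
$$
\mathbb E\big[\|\theta_{t,k}-\theta\|^2_{B_{S_t}}\mid\mathcal F_t\big]\le16e^2\delta_{t,k}.
$$

*Step 3 (averaging within a period).* Define
$$
\hat\theta_t=\frac1{M_t+1}\sum_{k=1}^{M_t+1}\theta_{t,k}\in\Theta .
$$
This estimator uses only choices observed through period $t$. For $M\sim\mathrm{Poisson}(\mu)$ and any $F\ge0$ with $F(0)=0$, we have $\mathbb E[F(M+1)/(M+1)]=\mathbb E[F(M)]/\mu$. Convexity and the conditional independence of $M_t$ from the choice sequence give
$$
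\mathbb E\big[\|\hat\theta_t-\theta\|^2_{B_{S_t}}\mid\mathcal F_t\big]\le16e^2\,\mathbb E\Big[\frac{\sum_{k\le M_t+1}\delta_{t,k}}{M_t+1}\,\Big|\,\mathcal F_t\Big]=\frac{16e^2}{\mu_t}\,\mathbb E\Big[\sum_{k\le M_t}\delta_{t,k}\,\Big|\,\mathcal F_t\Big].
$$
Sum over $t$, use $\mu_t\ge\lambda/(1+e)$, and apply (16). □
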